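# Teaching with Explanations: Optimal Error Slack and a Tight Constant Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who receives explanations must learn both where to look and how to decide. For this model, Chen et al. (2018) reach expected error $\epsilon$ with at most $\log\frac{1}{p_fp_g\epsilon}\cdot\mathrm{OPT}(p_fp_g\epsilon/2)$ examples, where $p_f$ and $p_g$ are the priors of the true attention and decision functions. We improve both the benchmark and the factor in front of it. For every fixed $\delta>0$, our polynomial-time algorithm PANEL competes with $\mathrm{OPT}(\min\{p_f,p_g\}\,\epsilon/(1+\delta))$, so the product of the priors is replaced by their minimum. Its ratio is always at most logarithmic. When all likelihoods are at least $\nu>0$, the ratio is at most $\ln(1/\nu)/(1-\nu)$, whatever the accuracy, the priors and the size of the instance. We prove that neither the benchmark nor this constant can be improved unless P = NP.

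## 1 Introduction

How close can an efficient teacher come to the shortest possible lesson? If the learner has two things to learn, must the teacher pay for the learner's initial uncertainty twice? We study these questions in the model of Chen et al. (2018). There, a hypothesis combines an attention function $f$ with a decision function $g$, and every example comes with a label and an explanation.

Let $\mathrm{OPT}(\epsilon)$ be the fewest examples that bring the learner's expected error down to $\epsilon$. Known guarantees bound the lesson length by $\rho\cdot\mathrm{OPT}(\epsilon/K)$. We call $\rho$ the *ratio* and $K$ the *slack*. The slack matters because $\mathrm{OPT}(\epsilon/K)$ can be far larger than $\mathrm{OPT}(\epsilon)$, and for a noisy learner it can be infinite. The NOTES algorithm of Chen et al. has slack $2/(p_fp_g)$. Under uniform priors, this is proportional to the number of *pairs* $(f,g)$.

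**Our contribution.** We determine the thresholds for both the slack and the ratio. Write $p=\min\{p_f,p_g\}$, let $\nu$ be the smallest likelihood in the model, and put

$$c(\nu)=\frac{\ln(1/\nu)}{1-\nu},\qquad c(0)=\infty,\quad c(1)=1 .$$

| | Slack $K$ | Ratio $\rho$ |
|---|---|---|
| Chen et al. (2018, Theorem 4) | $2/(p_fp_g)$ | $\log\frac1{p_fp_g\epsilon}$ |
| PANEL (Theorem 5) | $(1+\delta)/p$ | $\min\{c(\nu),\ \ln\frac{8}{\delta p\epsilon}\}$ |
| NP-hard (Theorem 7) | below $1/p$ | even $m^{1-\xi}$, with $m$ examples |
| NP-hard (Theorem 8) | any constant | below $c(\nu)$, for $0<\nu<1$ |

For example, take $p_f=p_g=10^{-3}$, $\epsilon=0.1$ and $\nu=1/2$. The earlier bound is about $16\cdot\mathrm{OPT}(5\cdot10^{-8})$. Ours, with $\delta=1$, is about $1.39\cdot\mathrm{OPT}(5\cdot10^{-5})$.

The better slack cannot come from a sharper analysis of NOTES (Proposition 1). Attention mistakes and decision mistakes can cancel, and the surrogate objective of NOTES charges for them even when they do. PANEL instead searches a family of surrogates, each indexed by a few hypotheses that indicate which mistakes may be left uncorrected.

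## 2 Related Work

**Machine teaching.** Teaching a noise-free learner is a covering problem (Goldman & Kearns, 1995). Singla et al. (2014) introduced the noise-tolerant learner used here, with labels only. Their greedy algorithm has slack $2/\mathbb P[h^*]$ and ratio $\log(1/(\mathbb P[h^*]\epsilon))$, where $h^*$ is the target. Chen et al. (2018) extended this result to explanations, and theirs is the best guarantee we know of for the two-stage model. Mac Aodha et al. (2018) model how interpretable an explanation is. Devidze et al. (2020) keep the surrogate of Singla et al. and study a misinformed teacher. Telle et al. (2026) compute optimal teaching sets in a different model, in which the learner makes deductive errors.

**Covering and sparsification.** Our rounding step applies pipage rounding (Ageev & Sviridenko, 2004) to the usual convex relaxation of a sum of survival probabilities. Dudycz et al. (2020) and Barman et al. (2021) use relaxation and rounding to obtain tight ratios for concave coverage, including geometric discounting. They approximate the covered value at a fixed budget, whereas we must match a possibly tiny residual value by enlarging the budget.

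Our surrogates use the variational form of $x/(1+x)$ known from robust estimation (Black & Rangarajan, 1996). Replacing an unknown distribution by a small sample is Maurey's method (Pisier, 1981), and Lipton et al. (2003) made it algorithmic by enumerating the samples. Our first hardness proof exploits the same conflict as red-blue set cover (Carr et al., 2000). The second iterates a coverage routine, as in Feige (1998).

## 3 Problem Statement

### 3.1 Examples and hypotheses

There are $m$ examples $\mathbf x_i$, with attributes $\phi(\mathbf x_i)$, explanations $\mathbf e_i$ and labels $y_i$. A hypothesis $g\circ f$ predicts $g(\phi(\mathbf x),f(\mathbf x))$, where $f$ and $g$ come from finite classes $\mathcal F$ and $\mathcal G$. Its error $\mathrm{err}(g\circ f)$ is the fraction of the examples that it mislabels. The *mistake sets* of its two components are

$$D_f=\{i:f(\mathbf x_i)\ne\mathbf e_i\},\qquad D_g=\{i:g(\phi(\mathbf x_i),\mathbf e_i)\ne y_i\}.$$

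The true functions $f^*$ and $g^*$ have empty mistake sets. If neither component errs on an example, the predicted label is correct. Chen et al. (2018, §4) also stipulate the following for every pair $(f,g)$.

> **(A)** If exactly one of $f$ and $g$ errs on $\mathbf x_i$, then $g\circ f$ mislabels $\mathbf x_i$.

When both err, the label may be right or wrong. We adopt (A) unless we say otherwise. The proof of Chen et al. needs it only for $g=g^*$, while our slack bound uses it as they state it. Corollary 6 and Theorem 7(b) treat the model without (A).

### 3.2 Model of the learner

The learner has independent priors on $\mathcal F$ and $\mathcal G$, with $p_f=\mathbb P[f^*]>0$ and $p_g=\mathbb P[g^*]>0$. Showing example $i$ multiplies the weight of each function $j\in\mathcal F\sqcup\mathcal G$ by a likelihood $L_{ij}\in[0,1]$, where $L_{ij}=1$ if $i\notin D_j$. The likelihood of a mistake may depend on both $i$ and $j$, which covers Eqs. (3.3) and (5.1) of Chen et al. We set $\nu=\min_{i,j}L_{ij}$.

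For $S\subseteq[m]$, define

$$Q_j(S)=\mathbb P[j]\prod_{i\in S}L_{ij},\qquad Z_{\mathcal F}(S)=\sum_fQ_f(S)\in[p_f,1],\qquad Z_{\mathcal G}(S)=\sum_gQ_g(S)\in[p_g,1].$$

After seeing $S$, the learner draws $f$ and $g$ independently, with probabilities $Q_f/Z_{\mathcal F}$ and $Q_g/Z_{\mathcal G}$. We write $\mathrm{Err}(S)$ for the expectation of $\mathrm{err}(g\circ f)$ under this posterior.

### 3.3 Competitive teaching

Let $\mathrm{OPT}(\epsilon)=\min\{|S|:\mathrm{Err}(S)\le\epsilon\}$ for $\epsilon\in(0,1)$, with $\min\emptyset=\infty$. Instances are given by explicit tables of predictions and rational numbers. For $K\ge1$, an algorithm is a *$(\rho,K)$-teacher* if, whenever $\mathrm{OPT}(\epsilon/K)$ is finite, it returns a set $S$ with

$$\mathrm{Err}(S)\le\epsilon\qquad\text{and}\qquad|S|\le\lceil\rho\cdot\mathrm{OPT}(\epsilon/K)\rceil .$$

NOTES greedily decreases

$$r(S)=p_g\sum_fQ_f(S)\frac{|D_f|}{m}+p_f\sum_gQ_g(S)\frac{|D_g|}{m}\tag{3.1}$$

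until $r(S)\le p_fp_g\epsilon$. With slack of order $1/p$, this selection rule performs poorly under any stopping rule.

**Proposition 1.** *Let $p$ and $K$ be positive rationals with $1/p\le K\le1/(70p^2)$. There is an instance with $p_f=p_g=p$, $\epsilon=1/4$ and $\mathrm{OPT}(\epsilon/K)=1$ on which NOTES shows more than $1/(70Kp^2)$ examples before the expected error is first at most $\epsilon$.*

## 4 The PANEL Algorithm

We account for the error one example at a time. The unnormalized weights of the functions that err on example $i$ are

$$B_i(S)=\sum_{f:\,i\in D_f}Q_f(S),\qquad B'_i(S)=\sum_{g:\,i\in D_g}Q_g(S).$$

The posterior probability of an attention mistake on $i$ is at most $B_i/(p_f+B_i)$. NOTES replaces this concave function of $B_i$ by its tangent at zero, $B_i/p_f$, which can be far larger than one. We allow a different tangent for each example.

A *panel* of size $t$ is a tuple $\pi=(f_1,\dots,f_t,g_1,\dots,g_t)\in\mathcal F^t\times\mathcal G^t$. Let $\theta_i$ be the fraction of its attention functions that err on $i$, and let $\theta'_i$ be the corresponding fraction of its decision functions. The surrogate of the panel is

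$$R_\pi(S)=\frac1m\sum_{i=1}^m\left[\theta_i^2+(1-\theta_i)^2\frac{B_i(S)}{p_f}+(\theta'_i)^2+(1-\theta'_i)^2\frac{B'_i(S)}{p_g}\right].\tag{4.1}$$

Every panel gives a valid certificate of low error.

**Lemma 2.** *For every panel $\pi$ and every set $S$, we have $\mathrm{Err}(S)\le R_\pi(S)$.*

The key fact is that every set, including the unknown optimal one, has a nearly matching panel of constant size.

**Lemma 3.** *For every set $S$ and every $t\ge1$, some panel $\pi$ of size $t$ satisfies*

$$R_\pi(S)\le\Big(1+\frac1t\Big)\frac{\mathrm{Err}(S)}{\min\{p_f,p_g\}} .$$

It remains to minimize the surrogates. Each has the form

$$R(S)=w_0+\sum_jw_j\prod_{i\in S}L_{ij},\qquad w_j\ge0,\quad L_{ij}\in[\nu,1].\tag{4.2}$$

Put $W=\sum_jw_j$, excluding the constant $w_0$, and $R^{(k)}=\min_{|T|\le k}R(T)$. The *greedy order* for $R$ lists all the examples, each time taking the unused example that decreases $R$ most.

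**Lemma 4.** *Let $R$ have the form (4.2), and let $k\in[m]$.*

*(a) The first $\min\{\ell,m\}$ examples of the greedy order form a set $S$ with $R(S)\le R^{(k)}+We^{-\ell/k}$.*

*(b) If $\nu>0$ and $\eta>0$, the procedure $\mathrm{ROUND}(R,k,\eta)$ of §5 returns a set $S$ with $|S|\le\lceil c(\nu)k\rceil$ and $R(S)\le R^{(k)}+\eta$. It runs in time polynomial in the input length and $\log(1/\eta)$.*

**Algorithm 1: PANEL**

> **Input:** an instance, a tolerance $\epsilon$, and a rational $\delta\in(0,1]$.
>
> 1. Set $t=\lceil2/\delta\rceil$, $\eta=\delta\epsilon/4$ and $\mathcal C=\{\emptyset\}$.
> 2. For each panel $\pi$ of size $t$:
>    - add every prefix of the greedy order for $R_\pi$ to $\mathcal C$;
>    - if $\nu>0$, add $\mathrm{ROUND}(R_\pi,k,\eta)$ to $\mathcal C$ for $k=1,\dots,m$.
>
> **Output:** a smallest $S\in\mathcal C$ with $\mathrm{Err}(S)\le\epsilon$, if there is one.

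**Theorem 5.** *Let $p=\min\{p_f,p_g\}$ and $\delta\in(0,1]$, and suppose that $\mathrm{OPT}(p\epsilon/(1+\delta))$ is finite. Then PANEL returns a set $S$ with $\mathrm{Err}(S)\le\epsilon$ and*

$$|S|\le\left\lceil\mathrm{OPT}\Big(\frac{p\,\epsilon}{1+\delta}\Big)\cdot\min\Big\{c(\nu),\ \ln\frac8{\delta p\epsilon}\Big\}\right\rceil .$$

*PANEL is deterministic, and it runs in time $(|\mathcal F||\mathcal G|)^{\lceil2/\delta\rceil}$ times a polynomial in the input length and $1/\delta$. If ties are broken in the same way, it never uses more examples than NOTES.*

On the instance of Proposition 1 with $K=2/p$, NOTES needs more than $1/(140p)$ examples. PANEL with $\delta=1$ needs at most $\lceil\ln(32/p)\rceil$. All proofs appear in §8.

## 5 Implementation Details

**Rounding.** We extend (4.2) to the cube $[0,1]^m$ in two ways:

$$\Psi(\lambda)=w_0+\sum_jw_j\prod_iL_{ij}^{\lambda_i},\qquad\bar R(z)=w_0+\sum_jw_j\prod_i\big(1-z_i(1-L_{ij})\big).$$

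Both agree with $R$ on indicator vectors. If $\nu=1$ or $W=0$, then $R$ is constant and ROUND returns $\emptyset$. Otherwise it proceeds as follows.

1. Minimize $\Psi$ over $\{\lambda\in[0,1]^m:\sum_i\lambda_i\le k\}$ to additive error $\eta/2$.
2. Put $\hat z_i=\min\{1,c(\nu)\lambda_i\}$. Compute a rational vector $z$ with $0\le z\le\hat z$ and $\|\hat z-z\|_1\le\eta/(2W)$.
3. While two coordinates of $z$ are fractional, consider the segment of the cube on which only these two vary and their sum is fixed. Move $z$ to the endpoint with the smaller value of $\bar R$.
4. Round up the remaining fractional coordinate, if any, and return the support of $z$.

**Learners that violate (A).** The same routines can be applied to pairs $(f,g)$. This keeps a constant ratio, but the product of the priors returns in the slack.

**Corollary 6.** *Without (A), for every $\delta\in(0,1]$ there is a polynomial-time teacher with slack $(1+\delta)/(p_fp_g)$ and ratio $\min\{c(\nu^2),\ \ln\frac2{\delta p_fp_g\epsilon}\}$.*

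## 6 Lower Bounds

Fix rationals $p_f,p_g\in(0,1]$, $\nu\in[0,1)$ and $K\ge1$. The following results hold even for binary instances in which the true functions have exactly these priors and every mistake has likelihood exactly $\nu$. The tolerance $\epsilon$ is part of the input.

**Theorem 7.** *Let $\xi\in(0,1)$. Unless P = NP, there is no polynomial-time $(m^{1-\xi},K)$-teacher*

*(a) for instances satisfying (A), if $K<1/p$;*

*(b) for instances not required to satisfy (A), if $K<1/(p_fp_g)$.*

**Theorem 8.** *Let $\nu>0$, $p<1$ and $0<\rho<c(\nu)$. Unless P = NP, there is no polynomial-time $(\rho,K)$-teacher for instances satisfying (A), however large the constant $K$ is.*

The two losses therefore cannot be traded against each other. For $0<\nu<1$ and $p<1$, a constant pair $(\rho,K)$ is achievable if $\rho\ge c(\nu)$ and $K>1/p$. It is NP-hard if $\rho<c(\nu)$ or $K<1/p$.

## 7 Conclusion

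In the two-stage model of Chen et al., the threshold for the error slack is the reciprocal of the smaller prior. Without (A), it is the reciprocal of the product of the priors. Under (A) and at a fixed positive noise level, the optimal ratio is $\ln(1/\nu)/(1-\nu)$.

We leave open whether slack exactly $1/p$ is achievable, and whether the running time can be made polynomial in $1/\delta$. Our results concern the formal learner model, and we have not tested PANEL on human learners.

## 8 Proofs

Our constructions specify functions by their mistake sets, and any choice of mistake sets can be realized. Take $\phi(\mathbf x_i)=(i,0)$, $\mathbf e_i=(1,0)$ and $y_i=0$. An attention function $f$ outputs $(1,1)$ on $D_f$ and $(1,0)$ elsewhere. Given the true explanation, a decision function $g$ outputs $\mathbf 1[i\in D_g]$. Given the wrong explanation $(1,1)$, we call $g$

- *strict* if it outputs $1$;
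- *cancelling* if it outputs $1-\mathbf 1[i\in D_g]$;
- *blind* if it outputs $\mathbf 1[i\in D_g]$.

Strict and cancelling functions satisfy (A). If a function is listed more than once, we merge its copies and add their priors.

**Proof of Proposition 1.** The hypothesis forces $p\le1/70$. Put $N=\lfloor1/(70Kp^2)\rfloor\ge1$ and $a=1/(20pK)\le1/20$. Choose $m$ and disjoint sets $X_1,X_2\subseteq[m]$ with $|X_1|=am\ge N$ and $|X_2|=3m/4$. Besides the true functions, include the following, with all decision functions cancelling.

| Function | Prior | Mistake set | Likelihood of a mistake |
|---|---|---|---|
| $f_1$ | $1-p$ | $X_1$ | $1-1/(2N)$ |
| $g_1$ | $1/2-2p$ | $X_1$ | $0$ |
| $g_2$ | $p$ | $X_2$ | $0$ |
| $g_3$ | $1/2$ | $X_1\cup X_2$ | $0$ |

For every $S\subseteq X_1$, including $S=\emptyset$, the posterior mass of $\{g_2,g_3\}$ is at least $1/2$. The errors on $X_2$ alone then give $\mathrm{Err}(S)\ge3/8>\epsilon$.

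One example from $X_2$ eliminates $g_2$ and $g_3$. Errors then occur only on $X_1$, and only when $f=f^*$ or $g=g^*$. These events have probabilities $p$ and $p/(1/2-p)\le4p$. The expected error is thus at most $5pa=\epsilon/K$, so $\mathrm{OPT}(\epsilon/K)=1$.

Suppose NOTES has chosen $\ell<N$ examples, all from $X_1$. We compare the possible decreases of $r/p$. Examples outside $X_1\cup X_2$ give no decrease, and $g_3$ contributes equally to examples from $X_1$ and from $X_2$. Apart from that contribution, an example from $X_2$ gives $3p/4=15Kp^2a$. An example from $X_1$ gives, through $f_1$ alone,

$$\frac{(1-p)a}{2N}\Big(1-\frac1{2N}\Big)^{\ell}\ge\frac{(1-p)a}{4N}\ge\frac{69}4Kp^2a .$$

By induction, the first $N$ choices all lie in $X_1$. Hence at least $N+1$ examples are needed. □

In the next two proofs we fix $S$ and omit it from the notation. Let $u_i=B_i/Z_{\mathcal F}$ and $v_i=B'_i/Z_{\mathcal G}$ be the posterior probabilities of an attention mistake and of a decision mistake on example $i$.

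**Proof of Lemma 2.** A wrong label requires a mistake by some component, so $\mathrm{Err}\le\frac1m\sum_i(u_i+v_i)$. The function $f^*$ has weight $p_f$ and does not contribute to $B_i$, so $Z_{\mathcal F}\ge p_f+B_i$. With $x=B_i/p_f$, this gives $u_i\le x/(1+x)$. The identity

$$(1+x)\big(\theta^2+(1-\theta)^2x\big)-x=\big(\theta-(1-\theta)x\big)^2$$

then shows that $u_i\le\theta_i^2+(1-\theta_i)^2B_i/p_f$. The same argument bounds $v_i$, and averaging over $i$ finishes the proof. □

**Proof of Lemma 3.** Draw the members of the panel independently from the posteriors given $S$. Then $t\theta_i$ is binomial with parameters $t$ and $u_i$, so

$$\mathbb E\,\theta_i^2=u_i^2+\frac{u_i(1-u_i)}t,\qquad\mathbb E(1-\theta_i)^2=(1-u_i)^2+\frac{u_i(1-u_i)}t .$$

Since $Z_{\mathcal F}\le1$, we have $B_i\le u_i$ and $p_f\le p_f/Z_{\mathcal F}\le1-u_i$. Therefore

$$\begin{aligned}
\mathbb E\Big[\theta_i^2+(1-\theta_i)^2\frac{B_i}{p_f}\Big]
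&\le\frac{u_i}{p_f}\big(p_fu_i+(1-u_i)^2\big)+\frac{u_i(1-u_i)}{t\,p_f}(p_f+u_i)\\
&\le\Big(1+\frac1t\Big)\frac{u_i(1-u_i)}{p_f}.
\end{aligned}$$

The decision stage is symmetric. It follows that

$$\mathbb E\,R_\pi\le\frac{1+1/t}{p}\cdot\frac1m\sum_i\big[u_i(1-u_i)+v_i(1-v_i)\big].\tag{8.1}$$

By (A) and the independence of $f$ and $g$, example $i$ is mislabeled with probability at least

$$u_i(1-v_i)+v_i(1-u_i)=u_i(1-u_i)+v_i(1-v_i)+(u_i-v_i)^2 .$$

The average over $i$ in (8.1) is therefore at most $\mathrm{Err}$. Some panel does at least as well as the expectation. □

**Proof of Lemma 4.** (a) Adding $i\notin S$ decreases $R$ by $\sum_jw_j(1-L_{ij})\prod_{i'\in S}L_{i'j}$. This quantity is nonnegative and nonincreasing in $S$, so $R(\emptyset)-R(\cdot)$ is monotone and submodular. For such a function, $\ell$ greedy steps attain at least $1-e^{-\ell/k}$ times the best value of a set of size $k$ (Nemhauser et al., 1978). The claim follows from $R(\emptyset)-R^{(k)}\le W$. For $\ell\ge m$, it follows from monotonicity.

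(b) Assume $\nu<1$ and $W>0$. Up to a constant, $\Psi$ is a nonnegative combination of exponentials of linear forms, so it is convex. It can be evaluated to any precision in polynomial time, and its partial derivatives on the cube are at most $W\ln(1/\nu)$ in absolute value. The ellipsoid method minimizes such a function over an explicit polytope, to additive error $\eta/2$, in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988, §4.3). The indicator vector of an optimal set is feasible, so $\Psi(\lambda)\le R^{(k)}+\eta/2$.

We claim that for every $L\in[\nu,1]$,

$$0\le1-\hat z_i(1-L)\le L^{\lambda_i}.\tag{8.2}$$

The left inequality is clear. If $\hat z_i=1$, the right one reads $L\le L^{\lambda_i}$, which holds because $\lambda_i\le1$. Otherwise $\hat z_i=c(\nu)\lambda_i$. The function $c(L)=\int_0^1\frac{dx}{1-x(1-L)}$ is decreasing, so $c(\nu)(1-L)\ge\ln(1/L)$. Hence

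$$1-\hat z_i(1-L)\le1-\lambda_i\ln(1/L)\le L^{\lambda_i}.$$

Multiplying (8.2) over $i$ and summing over $j$ gives $\bar R(\hat z)\le\Psi(\lambda)$. The partial derivatives of $\bar R$ lie in $[-W,0]$. After step 2 we therefore have $\bar R(z)\le R^{(k)}+\eta$ and $\sum_iz_i\le c(\nu)k$.

Along the segment in step 3, with varying coordinates $i$ and $i'$, the function $\bar R$ is a quadratic with leading coefficient

$$-\sum_jw_j(1-L_{ij})(1-L_{i'j})\prod_{l\ne i,i'}\big(1-z_l(1-L_{lj})\big)\le0 .$$

It is concave, so moving to the better endpoint does not increase it. Each move preserves $\sum_iz_i$ and makes another coordinate integral, so there are at most $m$ moves. Step 4 does not increase $\bar R$, and it yields a set of size $\lceil\sum_iz_i\rceil\le\lceil c(\nu)k\rceil$. □

**Proof of Theorem 5.** Let $S^*$ attain $k=\mathrm{OPT}(p\epsilon/(1+\delta))$. If $k=0$, then PANEL returns $\emptyset$. Otherwise, Lemma 3 gives a panel with

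$$R_\pi(S^*)\le\frac{1+\delta/2}{1+\delta}\,\epsilon\le\epsilon-\eta .$$

When $R_\pi$ is written in the form (4.2), its weights are

$$w_f=\frac{\mathbb P[f]}{mp_f}\sum_{i\in D_f}(1-\theta_i)^2\le\frac{\mathbb P[f]}{p_f},$$

and similarly for $g$. Thus $W\le2/p$.

Apply Lemma 4(a) with $\ell=\lceil k\ln(8/(\delta p\epsilon))\rceil$, for which $We^{-\ell/k}\le\eta$. This gives a candidate of size at most $\ell$ with $R_\pi\le\epsilon$. If $\nu>0$, Lemma 4(b) gives another such candidate, of size at most $\lceil c(\nu)k\rceil$. By Lemma 2, both have expected error at most $\epsilon$, which proves the size bound.

There are $(|\mathcal F||\mathcal G|)^t$ panels. Each contributes at most $2m$ nonempty candidates, and $\mathrm{Err}$ can be computed exactly in polynomial time. This proves the time bound.

Finally, the panel consisting of copies of $f^*$ and $g^*$ has $R_\pi=r/(p_fp_g)$, by (3.1). If NOTES terminates, its output is a prefix of the greedy order for this panel and has $R_\pi\le\epsilon$. It is therefore a feasible candidate. □

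**Proof of Corollary 6.** Define

$$R(S)=\frac1{p_fp_g}\sum_{f,g}\mathrm{err}(g\circ f)Q_f(S)Q_g(S)=\frac{Z_{\mathcal F}(S)Z_{\mathcal G}(S)}{p_fp_g}\,\mathrm{Err}(S).$$

Then $\mathrm{Err}\le R\le\mathrm{Err}/(p_fp_g)$. The function $R$ has the form (4.2), indexed by pairs, with likelihoods at least $\nu^2$ and $W\le1/(p_fp_g)$. For $k=\mathrm{OPT}(p_fp_g\epsilon/(1+\delta))$ we have $R^{(k)}\le\epsilon-\delta\epsilon/2$. Run Algorithm 1 with this single surrogate and $\eta=\delta\epsilon/2$, and apply Lemma 4. □

Both lower bounds use the following result: for every constant $\alpha<1$, approximating set cover within $\alpha\ln(\text{instance size})$ is NP-hard (Dinur & Steurer, 2014, Corollary 1.5). Consider sets $C_1,\dots,C_s$ covering a universe $\Omega$ of size $n$, and let $k$ be the size of a smallest cover. We may assume that $k$ is known, since we can try every value and keep the smallest cover found.

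**Proof of Theorem 7.** We show that such a teacher would approximate set cover within a constant factor.

*Parameters.* In case (a), let the *main stage* be a stage whose true function has prior $p$. Note that $p<1$, because $1\le K<1/p$. In case (b), we may assume $p_f<1$, since otherwise (a) applies, and we let attention be the main stage.

Write $p_1,Z_1$ for the true prior and the normalizer of the main stage, and $p_2,Z_2$ for those of the other stage. Put $\chi_0=1$ in (a) and $\chi_0=p_2$ in (b). In both cases $K\chi_0<1/p_1$. We can therefore fix a rational constant $0<\zeta<\min\{1/4,1-p_1\}$ such that

$$K\beta<\frac{1-\zeta}{p_1+2\zeta}\cdot\frac{p_2}{p_2+\zeta},\qquad\text{where}\quad\beta=\frac{\chi_0(1+\zeta)}{(1-2\zeta)(1-\zeta)}+\zeta .\tag{8.3}$$

Let $\kappa=2/(p_1p_2)$ and $\gamma=\zeta/(1+n\kappa)$. Let $d\ge1$ be the least integer with $n\kappa\nu^d\le\zeta$.

*Examples.* The *core* consists of $d$ copies of each index $a\in[s]$ and one dummy example, so it has size $m_0=ds+1$. We add $M$ disjoint *blocks* of $b$ examples each, where

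$$b=\lceil m_0/(\zeta\gamma)\rceil,\qquad M=\lceil4bdk/\zeta\rceil^{\lceil1/\xi\rceil}.$$

The total $m=m_0+Mb\le2Mb$ is polynomial, and

$$\lceil m^{1-\xi}dk\rceil\le4bdk\,M^{1-\xi}\le\zeta M.\tag{8.4}$$

*Functions.* Take a prime $q\ge\max\{s,k/\zeta\}$ of polynomial size. For each $(q_0,q_1)\in\mathbb Z_q^2$, select the indices $a\in[s]$ with $(q_1a+q_0\bmod q)<\lfloor\zeta q/k\rfloor$. The corresponding *decoy* errs on all copies of the selected indices and on the dummy. A uniformly random decoy selects the indices pairwise independently, each with the same probability, which lies in $[\zeta/(2k),\zeta/k]$.

Besides its true function, the main stage contains:

- for each block, a function of prior $\gamma/M$ that errs exactly on that block;
- for each block and each $\omega\in\Omega$, a function of prior $\kappa\gamma/M$ that errs on that block and on all copies of the indices $a$ with $\omega\in C_a$;
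- the decoys, which share the prior mass $1-p_1-\zeta$ equally.

The first two kinds have total prior $\zeta$. Let $\mu(S)$ be their total weight after $S$ is shown. The other stage contains its true function and the decoys, which share the mass $1-p_2$ equally. In (a), all decision functions are strict. In (b), $g^*$ is strict and the decoy decision functions are blind.

Put $\sigma=\gamma b/m$. The core contributes at most $m_0/m\le\zeta\sigma$ to the error. On the blocks only the main stage makes mistakes, and in (b) these affect the label only when $g=g^*$. Hence

$$\sigma\Lambda(S)\le\mathrm{Err}(S)\le\sigma(\Lambda(S)+\zeta),\qquad\Lambda(S)=\frac{\chi(S)\mu(S)}{\gamma Z_1(S)},$$

where $\chi(S)=1$ in (a) and $\chi(S)=p_2/Z_2(S)$ in (b). In both cases $\chi(S)\ge\chi_0$. Set $\epsilon=K\beta\sigma$. By (8.3), $\epsilon<\gamma/p_1<1$.

*A small cover teaches well.* Let $S^*$ consist of all copies of the indices in an optimal cover. Then

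$$\mu(S^*)\le\gamma(1+n\kappa\nu^d)\le\gamma(1+\zeta).$$

By a union bound, at least a $1-\zeta$ fraction of the decoys make no mistake on $S^*$. Thus $Z_1(S^*)\ge1-2\zeta$ and $Z_2(S^*)\ge1-\zeta$. It follows that $\mathrm{Err}(S^*)\le\beta\sigma$, so $\mathrm{OPT}(\epsilon/K)\le dk$.

*A good lesson contains a small cover.* By (8.4), the teacher returns a set $S$ with $|S|\le\zeta M$ and $\Lambda(S)\le K\beta$. At least $(1-\zeta)M$ blocks are disjoint from $S$. Let $J$ be the set of indices that have a copy in $S$.

If $J$ leaves some $\omega$ uncovered, then $\mu(S)\ge(1-\zeta)\kappa\gamma$. This gives $\Lambda(S)\ge(1-\zeta)\kappa\chi_0\ge1/p_1$, contradicting (8.3). So $J$ is a cover.

Suppose that $|J|\ge\Gamma k$ for a constant $\Gamma$. Let $X$ be the number of indices of $J$ that a random decoy selects. Its mean $\bar x$ is at least $\Gamma\zeta/2$, and its variance is at most $\bar x$. With the convention $0^0=1$, Chebyshev's inequality gives

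$$\mathbb E\,\nu^X\le4/\bar x+\nu^{\bar x/2}\le\zeta$$

once $\Gamma$ is large enough in terms of $\zeta$ and $\nu$. Then $Z_1(S)\le p_1+2\zeta$ and $Z_2(S)\le p_2+\zeta$, while $\mu(S)\ge(1-\zeta)\gamma$. These bounds and (8.3) give $\Lambda(S)>K\beta$, a contradiction. Hence $J$ is a cover of size less than $\Gamma k$. □

**Proof of Theorem 8.** Since $\rho<c(\nu)$, there is a rational $\alpha\in(0,1)$ with $\rho(1-\nu)/\alpha<\ln(1/\nu)$. Fix a positive integer $T$ such that

$$T\Big(\frac{\rho(1-\nu)}\alpha-\ln\frac1\nu\Big)+\frac1\alpha+\ln\frac{2K}p<0 .\tag{8.5}$$

Let $V\subseteq\Omega$ be nonempty. For $J\subseteq[s]$, let $\mathrm{unc}(J)$ be the fraction of $V$ that $J$ leaves uncovered. We use the teacher to find, in polynomial time, a nonempty $J$ with

$$|J|\le\rho Tk+1,\qquad\mathrm{unc}(J)<e^{-|J|/(\alpha k)}.\tag{8.6}$$

*The instance.* The examples are the pairs $(\tau,a)\in[T]\times[s]$. Each tuple $\boldsymbol\omega\in V^T$ defines a nonempty mistake set $D_{\boldsymbol\omega}=\{(\tau,a):\omega_\tau\in C_a\}$. In each stage, divide the prior mass not held by the true function among these mistake sets, in proportion to $1/|D_{\boldsymbol\omega}|$. All decision functions are strict. The instance has polynomial size because $T$ is constant.

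Write $S_\tau=\{a:(\tau,a)\in S\}$, and define

$$\psi(J)=\frac1{|V|}\sum_{\omega\in V}\nu^{|\{a\in J:\,\omega\in C_a\}|}>0,\qquad H=\frac{|V|^T}{m\sum_{\boldsymbol\omega}1/|D_{\boldsymbol\omega}|}\le1 .$$

The choice of priors gives

$$\sum_fQ_f(S)\frac{|D_f|}m=(1-p_f)H\prod_\tau\psi(S_\tau),$$

and likewise for the decision stage. A label is wrong exactly when some component errs, and both normalizers lie in $[p,1]$. Therefore

$$(1-p)H\prod_\tau\psi(S_\tau)\le\mathrm{Err}(S)\le\frac{2(1-p)}pH\prod_\tau\psi(S_\tau).$$

Set $\epsilon=2K(1-p)H\nu^T/p$, which lies in $(0,1)$ by (8.5). Showing an optimal cover in each of the $T$ layers proves that $\mathrm{OPT}(\epsilon/K)\le Tk$. The teacher thus returns a set $S$ with $|S|\le\rho Tk+1$ and $\prod_\tau\psi(S_\tau)\le(2K/p)\nu^T$. By (8.5),

$$\sum_{\tau=1}^T\Big[\frac{(1-\nu)|S_\tau|}{\alpha k}+\ln\psi(S_\tau)\Big]<0 .\tag{8.7}$$

*Thinning.* Form $J\subseteq S_\tau$ by keeping each index independently with probability $1-\nu$. Then $\mathbb E|J|=(1-\nu)|S_\tau|$ and $\mathbb E\,\mathrm{unc}(J)=\psi(S_\tau)$. Both expectations remain exactly computable when some of the choices are fixed. The method of conditional expectations therefore finds, for every $\tau$, a set $J_\tau\subseteq S_\tau$ with

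$$\frac{|J_\tau|}{\alpha k}+\frac{\mathrm{unc}(J_\tau)}{\psi(S_\tau)}\le\frac{(1-\nu)|S_\tau|}{\alpha k}+1 .$$

Take a layer $\tau$ whose term in (8.7) is negative. Applying $x\le e^{x-1}$ to $x=\mathrm{unc}(J_\tau)/\psi(S_\tau)$ gives

$$\mathrm{unc}(J_\tau)\le\psi(S_\tau)\exp\Big(\frac{(1-\nu)|S_\tau|-|J_\tau|}{\alpha k}\Big)<e^{-|J_\tau|/(\alpha k)} .$$

In particular, this $J_\tau$ is nonempty. Among the nonempty sets $J_\tau$, choose one that minimizes $\mathrm{unc}(J_\tau)^{1/|J_\tau|}$. This requires only comparisons between powers of rationals, and the chosen set satisfies (8.6).

*Iteration.* Start with $V=\Omega$. Repeatedly find a set $J$ satisfying (8.6), add it to the cover, and remove the covered elements from $V$. Each round covers a new element, so there are at most $n$ rounds.

At least one element remains before the last round. By (8.6), the earlier rounds therefore use at most $\alpha k\ln n$ sets in total. The final cover has size at most $\alpha k\ln n+\rho Tk+1$, which is below $\frac{1+\alpha}2k\ln n$ once $n$ exceeds a constant. Universes of constant size can be handled exactly. By the theorem of Dinur and Steurer, P = NP. □
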